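# Identifiability in Linear Models with Unobserved Variables and Measurement Error Collapses under Nearly Linear Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear non-Gaussian models with unobserved confounders and measurement error are identifiable up to a finite equivalence class. They also identify a causal effect without knowledge of whether an instrumental variable, front-door or negative-control design is the valid one. We show that neither conclusion survives when the edges leaving scalar confounders may be nonlinear and everything else is unchanged. For every $\varepsilon>0$, we construct one distribution that is generated by every causal graph, with every choice of coefficients, together with confounders whose total effects have slopes in $[1-\varepsilon,1+\varepsilon]$. If the confounding edges may have one kink, the same complete ambiguity arises at every exactly linear model with logistic, Student or similar noise. For smooth noise densities with tails $\exp(-|x|^\gamma)$, it arises exactly when $\gamma\le1$. We also determine how many confounders are needed to alter the effects of a root variable. Finally, we determine when the three classical designs can contradict each other under nonlinear confounding. The negative-control design never conflicts with the other two. The instrumental variable and front-door designs can conflict, and under smoothness conditions they do so exactly on an explicit log-gamma family.

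## 1. Introduction

Non-Gaussian noise makes a linear causal model identifiable well beyond Markov equivalence (Shimizu et al., 2006). Much of this power remains when some common causes are unobserved and some variables are measured with error. Yang et al. (2024) treat both problems in one model, the linear LV-SEM-ME. They recover it from its mixing matrix up to a finite equivalence class, described by an ancestral or a direct ordered grouping (AOG or DOG). They also establish *identification robustness*: in a four-node model containing the instrumental variable (IV), front-door and negative-control-outcome (NCO) designs, the effect is identified without knowing which design holds. Their paper ends by asking whether these results have nonlinear analogues.

The natural first step is to relax the edges that leave unobserved variables, since their linearity is the hardest to justify. Existing results do not settle this case. The equivalence theory of Hoyer et al. (2008), Salehkaleybar et al. (2020), Adams et al. (2021) and Dai et al. (2026) takes latent variables to act linearly. So do the proxy results of Kivva et al. (2023) and Tramontano et al. (2025). Wang and Drton (2023) and Tramontano et al. (2024) allow general dependence between errors. There an effect can be hidden by moving part of a regressor into an error term, but this move need not leave each variable an independent additive noise. Scalar nonlinear confounders with such noise were studied by Janzing et al. (2009) and, as errors-in-variables models, by Schennach and Hu (2013). The latter prove identification for two variables outside a small exceptional family, which suggests that nonlinearity might be harmless.

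In this work, we show that it can remove all identifying power. A small example displays the mechanism. Let $U$ be standard Laplace, $T$ exponential with mean $1/2$, $E$ standard exponential and $N$ arbitrary, all independent. Write $U_+=\max(U,0)$ and consider
$$
\begin{array}{llll}
\text{IV:}& Y_1=E,& Y_2=Y_1-U_+-T,& Y_3=Y_2+2U+N,\\
\text{front-door:}& Y_1=U_++T,& Y_2=Y_1-E,& Y_3=-Y_2+2U+N.
\end{array}\tag{1}
$$
Each model is a valid instance of its design and has a single nonlinear edge. The effects of $Y_2$ on $Y_3$ are $+1$ and $-1$. Yet both models generate the law of $(E_0,\;E_0-E_1,\;E_0+E_1-2E_2+N)$, with $E_0,E_1,E_2$ independent standard exponentials.

Our results are as follows.

- One distribution is compatible with every graph and every coefficient matrix, using faithful, increasing and nearly linear confounders (Theorem 1).
- The true model need not be special. Every linear LV-SEM-ME whose noise lies in a large nonparametric class is compatible with every alternative (Theorem 2).
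- Changing $d$ effects of a root variable takes exactly $d$ confounders, not counting those that act along the true mixing columns (Theorem 3).
- Under smoothness conditions, we classify all conflicts among the three designs (Theorem 4).

The two-variable identities behind Lemma 1 are classical (Lukacs, 1955; Ferguson, 1964). The log-gamma identity also underlies the exceptional family of Schennach and Hu (2013) and a known reversible additive noise model (Zhang and Hyvärinen, 2009; Peters et al., 2014). Those works concern two variables. Here we use the identities to create arbitrary columns of a mixing matrix, which turns an isolated exception into a general obstruction.

Section 2 describes the model. Section 3 gives the general results, Section 4 treats the three designs, and Section 5 concludes. Proofs are in Appendix A.

## 2. Model Description

**Notations.** We write $e_j$ for the $j$th unit vector and $\mathbf 1$ for the all-ones vector. Two vectors are *parallel* if each is a nonzero multiple of the other. Constants count as Gaussian. A random variable $X$ is a *summand* of $S$ if $S$ has the law of $X+R$ for some $R$ independent of $X$.

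We first recall the canonical linear LV-SEM-ME.

**Definition 1 (Skeleton).** The variables of interest $V=(V_1,\dots,V_p)$ and the observations $O$ satisfy
$$V=\mathbf AV+\mathbf BH+N,\qquad O=V+N^{me}.$$
Here $\mathbf A$ is the coefficient matrix of a directed acyclic graph, and $H$ is a vector of unobserved root confounders. We have $N^{me}_i=0$ if $V_i$ is directly observed, and $N_i=0$ if $V_i$ is measured with error and has no children. All other entries of $H$, $N$ and $N^{me}$ are independent and non-Gaussian. Collecting these *noise terms* in a vector $S$ gives $O=\mathbf WS$, where $\mathbf W$ is the *mixing matrix*. The *skeleton* of the model consists of $\mathbf A$, $\mathbf B$ and the list of variables measured with error.

The columns of $\mathbf W$ are nonzero and include the $p$ columns of $(\mathbf I-\mathbf A)^{-1}$. A skeleton is *conventionally faithful* if every variable in $V$ or $H$ has a nonzero total effect on each of its descendants.

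**Definition 2 (Extension).** An extension of a skeleton chooses independent non-Gaussian laws for its noise terms and adds finitely many scalar confounders $U_l$, independent of each other and of $S$:
$$V=\mathbf AV+\mathbf BH+N+\sum_l g_l(U_l),\qquad\text{so that}\qquad O=\mathbf WS+\sum_l f_l(U_l).\tag{2}$$
The function $f_l=(\mathbf I-\mathbf A)^{-1}g_l:\mathbb R\to\mathbb R^p$ is the *total effect* of $U_l$. The confounder is:

- *linear* if $f_l$ is linear;
- *one-kink* if $f_l$ is linear on each of $(-\infty,0]$ and $[0,\infty)$;
- *faithful* if $f_l$ is nonconstant in the coordinate of every descendant of $U_l$.

Since $\mathbf I-\mathbf A$ is invertible, any total effect can be realized. We therefore specify extensions through the second equation in (2).

Our constructions use two families of laws, each with a link function $\rho$.

- *Exponential type:* $E$ is exponential with any rate, and $\rho(u)=u_+$.
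- *Log-gamma type:* $E=-\log G$, where $G$ is gamma with any shape and unit scale, and $\rho(u)=\log(1+e^u)$.

**Lemma 1 (Merging).** *Let $E_1,\dots,E_m$ be independent and of one type. There are independent variables $T,U_2,\dots,U_m$, with $T$ of that type, such that for all vectors $v_1,\dots,v_m$ with partial sums $s_l=v_1+\dots+v_l$,*
$$\sum_{l=1}^m v_lE_l=s_mT+\sum_{l=2}^m\Big[s_{l-1}\rho(U_l)+v_l\big(\rho(U_l)-U_l\big)\Big].\tag{3}$$
*For $m=2$, we have $U_2=E_1-E_2$ and $E_1=T+\rho(U_2)$.*

Thus $m$ linear sources can be rewritten as one source along the sum of their columns and $m-1$ scalar confounders.

**Problem description.** A skeleton is *compatible* with a law $P$ if one of its extensions generates $P$. We ask which skeletons are compatible with a given law, and which confounders this requires.

## 3. Identification Analysis

### 3.1 Two Cases of Finite Ambiguity

We begin with a benchmark, which follows from classical arguments. Entire characteristic functions are used in a related way by Gassiat et al. (2022).

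**Proposition 1.** *Let $P$ be the law of $\sum_{j=1}^n w_jS_j$, with independent $S_j$. Suppose that an extension of a skeleton generates $P$, and that either*

*(a) all its added confounders are linear, or*

*(b) $\Pr(|S_j|>x)=O(e^{-x^\gamma})$ for some $\gamma>1$ and all $j$.*

*Then every column of the skeleton's mixing matrix is parallel to some $w_j$. In particular, at most $n^p$ matrices $\mathbf A$ can occur.*

In these cases the data restrict $\mathbf A$ to a finite set. Faithfulness and minimality then select the AOG or DOG class from that set. We show next that the finite set itself can disappear.

### 3.2 One Distribution for All Skeletons

**Theorem 1.** *Fix $p\ge2$ and $0<\varepsilon<1$. Let $P$ be the law of $\sum_{j=1}^p(\mathbf 1+\frac\varepsilon2e_j)S_j$, with independent standard logistic $S_j$. Every skeleton on $p$ variables is compatible with $P$.*

*If its mixing matrix has $n$ columns, at most $n(p+2)+p$ added confounders suffice, and every coordinate of every total effect has all its slopes in $[1-\varepsilon,1+\varepsilon]$. The confounders can all be taken one-kink. Alternatively, their total effects can all be taken real-analytic.*

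Every added confounder has a strictly increasing effect on every variable, so it is faithful. The skeleton is arbitrary, and in particular it may satisfy both faithfulness assumptions of Yang et al. (2024). Nevertheless, $P$ determines no ancestral relation, no edge and no coefficient. By Proposition 1(a), exactly linear confounders would leave only finitely many matrices $\mathbf A$.

### 3.3 Ambiguity at a Linear Ground Truth

The law in Theorem 1 was chosen for the purpose. We now let the ground truth be an arbitrary linear model.

**Definition 3 (Tame noise).** A law is tame if it has a positive $C^\infty$ density $q$ such that $q^{(k)}/q$ is bounded for every $k\ge1$.

This holds whenever all derivatives of $\log q$ of order at least one are bounded. Logistic and Student laws are therefore tame. The convolution of any law with a tame law is also tame, so any noise becomes tame after an arbitrarily small logistic perturbation.

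**Theorem 2.** *Let $P$ be generated by a linear LV-SEM-ME with $n$ noise terms, all tame. Every skeleton on the same $p$ variables is compatible with $P$. If its mixing matrix has $n'$ columns, at most $n$ linear and $n'(p+1)$ one-kink confounders suffice.*

*If the true and the alternative skeleton have the same diagram, including the same measured variables, and both are conventionally faithful, then all added confounders can be taken faithful.*

No parameter of the true model is tuned here. Together with Proposition 1(b), the theorem gives a sharp tail exponent.

**Corollary 1.** *Suppose the noise terms of a linear LV-SEM-ME have density proportional to $\exp(-(1+x^2)^{\gamma/2})$, where $\gamma>0$ and $\gamma\neq2$. If $\gamma\le1$, every acyclic matrix $\mathbf A$ is compatible with its law. If $\gamma>1$, only finitely many are.*

**Remark 1.** The alternatives in Theorems 1 and 2 have many confounders, and their noise terms may be small. The theorems do not exclude approximate identification when the nonlinearity is small compared with the noise. Example 1 below shows that exact identification is not restored by requiring the fewest confounders.

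### 3.4 The Number of Confounders

Consider a true model $O=(\mathbf I-\mathbf A)^{-1}N$ with law $P$, without confounding or measurement error, in which $V_1$ has no parents. Obtain $\mathbf A'$ by changing $d\ge1$ off-diagonal entries in the first column of $\mathbf A$. Call a confounder *aligned* if its total effect is a scalar function times a column of $(\mathbf I-\mathbf A)^{-1}$.

**Theorem 3.** *Consider the skeleton with matrix $\mathbf A'$, no confounders and no measurement error.*

*(a) If every $N_j$ is tame, an extension with $d$ one-kink confounders and one aligned linear confounder generates $P$. In it, the noise term of $V_1$ is exponential.*

*(b) Suppose the characteristic function of every $N_j$ is nonzero on a dense set. Consider any extension that generates $P$, has locally Lipschitz total effects, and gives the noise term of $V_1$ a density. It has at least $d$ confounders that are not aligned.*

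Both parts apply to logistic and Student noise. Arbitrary locally Lipschitz functions are therefore no more economical than single kinks.

## 4. Application to Instrumental Variable, Negative Control, and Front-Door Models

We now allow only one confounder. The union model of Yang et al. (2024), with nonlinear confounding edges, is
$$Y_1=g_1(U)+N_1,\qquad Y_2=aY_1+g_2(U)+N_2,\qquad Y_3=cY_2+g_3(U)+N_3.$$
Here $U,N_1,N_2,N_3$ are independent, $N_1$ and $N_2$ are non-Gaussian, and the $g_i$ are measurable. The target is $c$. The three designs are:

- **IV:** $g_1=0$ and $a\ne0$.
- **Front-door:** $g_2=0$.
- **NCO:** $a=0$ and $g_1=g_3$.

With finite variances, each classical formula for $c$ remains valid on its own design, because its derivation uses only covariances. The question is whether the design must be known.

Call a model *regular* if the following conditions hold:

- $g_3(u)=\lambda u$ with $\lambda\ne0$;
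- $g_1$ and $g_2$ are $C^2$;
- $U$, $N_1$ and $N_2$ have positive $C^2$ densities on $\mathbb R$;
- the characteristic function of $N_3$ is nonzero on a dense set.

For injective $g_3$, the first condition only fixes the parametrization of $U$.

**Theorem 4.**

*(a) An NCO model never has the same law as an IV or front-door model with a different effect.*

*(b) Let $a,b,b'\neq0$ and $\kappa=c-c'\ne0$. Let $E_0,\dots,E_3$ have laws of one type. Take independent variables $Y_1=b'E_0$, $D=bE_1$ and $Q$, where each of $\kappa bE_2$ and $-\kappa ab'E_3$ is a summand of $Q$. Then the law of*
$$\big(Y_1,\;\;aY_1+D,\;\;caY_1+c'D+Q\big)\tag{4}$$
*is generated by an IV model with effect $c$ and by a front-door model with effect $c'$. Each has one nonlinear edge.*

*(c) Conversely, suppose a regular IV model with effect $c$ and a regular front-door model with effect $c'\neq c$ have the same law. Then this law is a translate of (4), with $E_0,\dots,E_3$ of log-gamma type.*

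The two summands in (b) may come from different decompositions of $Q$. The pair (1) is the exponential case with $a=b'=c=1$ and $b=c'=-1$. Adding the same independent measurement errors to both models preserves the conflict.

Knowing the diagram does not restore identification on the full union model either.

**Example 1.** With $U,T,E,N$ as in (1) and $N$ non-Gaussian, consider the two models
$$Y_1=U_++T,\qquad Y_2=Y_1+U-E,\qquad Y_3=\pm(Y_2-2U)+N.$$
They share their diagram, their noise laws and their first two equations. Both are faithful, and their effects are $\pm1$.

By Lemma 1, we may write $U=E_0-E_1$, $Y_1=E_0$ and $E=E_2$, with independent standard exponentials. Then
$$(Y_1,Y_2,Y_3)=\big(E_0,\;2E_0-E_1-E_2,\;\pm(E_1-E_2)+N\big).$$
Exchanging $E_1$ and $E_2$ shows that the two laws agree. The common law is a mixture of four non-Gaussian sources with pairwise nonparallel columns. By Fact 1 below, no model with three directly observed variables and no confounder generates it. Both models therefore have the fewest possible confounders.

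## 5. Conclusion

The identifiability of the LV-SEM-ME depends on exact linearity of its confounding edges. With tame noise, one kink per added confounder makes every skeleton compatible with the data. One kink can also make a valid IV design and a valid front-door design indistinguishable while their effects have opposite signs. A nonlinear extension of the theory must therefore restrict something further, such as the tails or the number of confounders.

We have not determined the least number of confounders for a general change of skeleton. Nor have we classified all failures on the full union model with three nonlinear edges.

## Appendix A. Proofs

We use three classical facts.

**Fact 1** (Kagan et al., 1973, Chapter 10; see also Eriksson and Koivunen, 2004). Suppose the finite sums $\sum_j w_jS_j$ and $\sum_kw'_kS'_k$ have the same law, and each has independent scalar terms. If $w_1\neq0$ is parallel to no $w'_k$, then $S_1$ is Gaussian.

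**Fact 2** (Cramér's theorem). Every summand of a Gaussian variable is Gaussian.

**Fact 3** (Marcinkiewicz, 1939). An entire characteristic function of finite order without zeros is Gaussian.

### A.1 Proof of Lemma 1

For $m=2$, put $U=E_1-E_2$ and $T=E_1-\rho(U)$.

For exponentials with rates $\lambda$ and $\mu$, we have $T=\min(E_1,E_2)$. The density of $(T,U)$ on $t>0$ is
$$\lambda\mu\,e^{-(\lambda+\mu)t}\,e^{-\lambda u_+-\mu(-u)_+},$$
which factorizes. For the log-gamma type, $T=-\log(G_1+G_2)$ and $U=\log(G_2/G_1)$. These are independent because the sum and the ratio of independent gamma variables with a common scale are independent.

In both cases, $T$ has the required type. Substituting $E_1=T+\rho(U)$ and $E_2=T+\rho(U)-U$ gives (3).

For larger $m$, apply this step to $E_m$ and the variable $T$ obtained from $E_1,\dots,E_{m-1}$. That pair is independent of $U_2,\dots,U_{m-1}$, so induction completes the proof. ∎

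### A.2 Creating prescribed columns

**Lemma 2.** *Fix real numbers $\beta_1,\dots,\beta_m$. For all sufficiently small $\eta>0$, the variable $\eta\sum_l\beta_lE_l$ is a summand of $S$ in each of the following cases:*

*(a) $S$ is tame, and the $E_l$ are independent standard exponentials.*

*(b) $S$ is standard logistic, and the $e^{-E_l}$ are independent standard exponentials.*

*Proof.* (a) Let $q$ be the density of $S$, and put
$$r=\prod_l\Big(1+\eta\beta_l\frac{d}{dx}\Big)q.$$
Tameness gives $|r-q|\le C\eta q$ for $\eta\le1$, so $r\ge0$ for small $\eta$. All derivatives of $q$ are integrable, so the Fourier transforms satisfy
$$\hat r(t)=\hat q(t)\prod_l(1-i\eta\beta_lt).$$
Setting $t=0$ shows that $r$ is a probability density. Since $\eta\beta_lE_l$ has characteristic function $(1-i\eta\beta_lt)^{-1}$, the claim follows.

(b) Let $G_\alpha$ denote a gamma variable with shape $\alpha$ and unit scale. The following identities hold in law, with independent factors and $0<\alpha,\theta<1$:
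$$G_1=m\prod_{j=1}^mG_{j/m}^{1/m},\qquad G_\alpha=\mathrm{Beta}(\alpha,1-\alpha)\,G_1,\qquad G_1=(G_1/\Sigma_\theta)^\theta.$$
The first is Gauss's multiplication formula applied to moments. The second is the beta–gamma identity. In the third, $\Sigma_\theta$ is positive stable with Laplace transform $e^{-x^\theta}$, and both sides have survival function $e^{-x}$ (Shanbhag and Sreehari, 1977).

Taking logarithms shows that $-\sum_l\theta_lE_l$ is a summand of $\log G_1$ whenever $0\le\theta_l\le1/m$. Now $S$ has the law of $\log G_1-\log G_1'$, with independent terms. Extract the terms with $\beta_l<0$ from $\log G_1$, and those with $\beta_l>0$ from $-\log G_1'$. ∎

Let $O=\sum_jw_jS_j$, with independent $S_j$. A *list* for a vector $b$ is a finite sequence $v_1,\dots,v_m$ of nonzero multiples of the $w_j$ whose sum is $b$.

**Lemma 3.** *Suppose the $S_j$ are tame, and a list is given for every column of a skeleton's mixing matrix. Then, for small $\eta>0$, the law of $O$ is generated by an extension of that skeleton with the following added confounders:*

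*(i) one linear confounder along each $w_j$;*

*(ii) for each list and each $l=2,\dots,m$, one confounder with total effect*
$$F(u)=\eta\big[s_{l-1}\rho(u)+v_l(\rho(u)-u)\big],\qquad\rho(u)=u_+.\tag{5}$$

*If the $S_j$ are standard logistic, one may instead take $\rho(u)=\log(1+e^u)$. A confounder in (i) can be omitted if $w_j$ is parallel to a column of the skeleton.*

*Proof.* Assign a separate independent variable $E$ to each entry of each list. Apply Lemma 2 to each $S_j$, using the coefficients of the entries that are multiples of $w_j$. For small $\eta$ this gives, in law,
$$O=\sum_jw_jR_j+\eta\sum_{\text{lists}}\ \sum_lv_lE_l,$$
with all variables independent.

Apply Lemma 1 to each list. The list for a column $b$ yields the term $b\,\eta T$ and the confounders (5). The variable $\eta T$ is non-Gaussian and serves as the noise term of that column. The $R_j$ are the confounders in (i).

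If $w_j$ is parallel to a column of the skeleton, absorb $R_j$ into that column's noise term. The result is non-Gaussian by Fact 2. ∎

### A.3 Proof of Proposition 1

Part (a) is Fact 1.

For (b), let $b$ be a column of the skeleton, with noise term $T$. Write $O=bT+O'$, with $O'$ independent of $T$. Choose $x_0$ such that $\Pr(\|O'\|\le x_0)\ge1/2$. Then
$$\Pr(\|bT\|>x+x_0)\le2\Pr(\|O\|>x),$$
and a corresponding bound holds for $O'$. Thus $T$ and $O'$ have tails $O(e^{-x^{\gamma'}})$ for some $\gamma'>1$. Their characteristic functions are therefore entire of finite order, as are those of the $S_j$. On $\mathbb C^p$ we obtain
$$\prod_j\varphi_{S_j}(w_j\cdot t)=\varphi_T(b\cdot t)\,\varphi_{O'}(t).$$

By Fact 3, $\varphi_T(z)=0$ for some $z\in\mathbb C$. The left side then vanishes on the complex hyperplane $b\cdot t=z$, so one of its factors vanishes identically there. If the corresponding $w_j$ were not parallel to $b$, then $w_j\cdot t$ would take the value $0$ on this hyperplane. This would contradict $\varphi_{S_j}(0)=1$.

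Finally, each column of $(\mathbf I-\mathbf A)^{-1}$ is determined by its direction, because its diagonal entry is $1$. This gives the bound $n^p$. ∎

### A.4 Proof of Theorem 1

Put $w_j=\mathbf 1+\frac\varepsilon2e_j$ and $K=[1-\varepsilon,1+\varepsilon]^p$. The $w_j$ form a basis of $\mathbb R^p$ and lie in the interior of $K$.

Write a column of the skeleton as $b=\sum_j\beta_jw_j$. For large $L$, use the list
$$Lw_1,\qquad(\beta_jw_j:\beta_j<0),\qquad-2Lw_1,\qquad(\beta_jw_j:\beta_j>0),\qquad Lw_1.$$
It has at most $p+3$ entries and sums to $b$.

Consider an entry $v_l$ with $l\ge2$. Up to and including the entry $-2Lw_1$, it is a negative multiple of some $w_j$, and $s_{l-1}=Lw_1+O(1)$ as $L\to\infty$. After that entry, it is a positive multiple of some $w_j$, and $s_{l-1}=-Lw_1+O(1)$. For large $L$ we can therefore write
$$s_{l-1}=\alpha x,\qquad v_l=-\alpha'y,\qquad\text{with }x,y\in K\text{ and }\alpha\alpha'>0.$$

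Apply Lemma 3. The total effect (5) becomes
$$F(u)=\eta\big[\alpha\rho(u)\,x+\alpha'(u-\rho(u))\,y\big].$$
Reparametrize the confounder by
$$\tau(u)=\eta\big[\alpha\rho(u)+\alpha'(u-\rho(u))\big].$$
Since $0\le\rho'\le1$, the derivative of $\tau$ has constant sign and is bounded away from zero. Hence $\tau$ is a bijection of $\mathbb R$. The new confounder $\tau(U)$ has total effect $F\circ\tau^{-1}$, whose derivative is
$$\frac{\alpha\rho'\,x+\alpha'(1-\rho')\,y}{\alpha\rho'+\alpha'(1-\rho')}.$$
This is a convex combination of $x$ and $y$, so it lies in $K$. The function $F\circ\tau^{-1}$ is one-kink for $\rho(u)=u_+$ and real-analytic for $\rho(u)=\log(1+e^u)$.

The $p$ linear confounders have slopes $w_j\in K$. Each of the $n$ lists contributes at most $p+2$ further confounders. ∎

### A.5 Proof of Theorem 2 and Corollary 1

The true mixing matrix contains the basis $(\mathbf I-\mathbf A)^{-1}e_j$, $j=1,\dots,p$. Expanding each alternative column in this basis gives a list with at most $p$ entries. Lemma 3 proves the first assertion.

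Now suppose the diagrams agree and both skeletons are conventionally faithful. Let $\mathbf A'$ be the alternative coefficient matrix. Give each measurement error column its one-entry list, and omit the corresponding linear confounder.

Let $b$ be any other alternative column, and let $w$ be the corresponding true column. They have the same support $J$, and $J$ is closed under taking children. The vectors $(\mathbf I-\mathbf A)^{-1}e_j$ with $j\in J$ span the vectors supported in $J$. Use the list consisting of $Lw$, then the nonzero terms of the expansion of $b$ in these vectors, then $-Lw$. It has at most $p+2$ entries, all supported in $J$.

For large $L$, each of $s_1,\dots,s_{m-1}$ has support exactly $J$. The total effect $F$ in (5) is then nonconstant in every coordinate in $J$ and zero outside $J$. Since $J$ is closed under children, the direct effect $(\mathbf I-\mathbf A')F$ also vanishes outside $J$. All descendants of the confounder thus lie in $J$, so it is faithful.

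The remaining linear confounders act along true columns whose supports are closed under children. They are faithful for the same reason.

For the corollary, when $\gamma\le1$ all derivatives of $(1+x^2)^{\gamma/2}$ of order at least one are bounded, so the noise is tame. When $\gamma>1$, Proposition 1(b) applies. ∎

### A.6 Proof of Theorem 3

Let $w_j$ and $w_j'$ be the columns of $(\mathbf I-\mathbf A)^{-1}$ and $(\mathbf I-\mathbf A')^{-1}$. Put $\delta=(\mathbf A'-\mathbf A)e_1$. Since $V_1$ has no parents,
$$w_j'=w_j\quad(j\ne1),\qquad w_1'=w_1+\sum_j\delta_jw_j.$$

(a) The second formula gives a list with $d+1$ entries for $w_1'$. Use one-entry lists for the other columns and apply Lemma 3. All linear confounders except the one along $w_1$ can be omitted.

(b) Suppose there are $k$ confounders that are not aligned, and denote the alternative noise terms by $N_j'$. Multiply $O$ by $\mathbf I-\mathbf A$ and keep the coordinates in $J=\{1\}\cup\operatorname{supp}\delta$. In law,
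$$N_J=Z+R,\qquad Z=\Big((e_1+\delta)N_1'+\sum_{l\text{ not aligned}}(\mathbf I-\mathbf A)f_l(U_l)\Big)_J.$$
The vector $R$ collects the other noise terms and the aligned confounders. Each of these enters at most one coordinate. Hence $R$ has independent coordinates and is independent of $Z$.

Since $N_J$ has independent coordinates,
$$\varphi_Z(t)\prod_{j\in J}\varphi_{R_j}(t_j)=\prod_{j\in J}\varphi_{Z_j}(t_j)\varphi_{R_j}(t_j).$$
Each $\varphi_{R_j}$ is a factor of $\varphi_{N_j}$, so it is nonzero on a dense set. Cancellation and continuity show that $Z$ has independent coordinates.

Each $Z_j$ is a nonzero multiple of $N_1'$ plus an independent variable, so it has a density. Thus $Z$ has a density on $\mathbb R^{d+1}$. But $Z$ takes its values in a locally Lipschitz image of $\mathbb R^{k+1}$, which is a null set if $k<d$. Therefore $k\ge d$. ∎

### A.7 Proof of Theorem 4

**Proof of (a).** Near $t=0$, let $\Psi(t)$ be the logarithm of the common characteristic function. Derivatives below are taken in the sense of distributions. We use that a variable is Gaussian if its log-characteristic function has vanishing third derivative near $0$.

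An NCO model with effect $c^*$ gives
$$\Psi(t)=\Phi(t_1+t_3,\;t_2+c^*t_3)+\psi_1(t_1)+\psi_3(t_3).\tag{6}$$
Here $\Phi$, $\psi_1$ and $\psi_3$ are the log-characteristic functions of its $(g_1(U),Y_2)$, $N_1$ and $N_3$. The first term is constant in the direction $\nu=(1,c^*,-1)$.

An IV model gives
$$\Psi(t)=\chi(t_1+at_2+act_3)+\Xi(t_2,t_3)$$
for continuous functions $\chi$ and $\Xi$. Differentiate in the directions $\nu$, $e_1$ and $(1,-1/a,0)$. This annihilates the IV expression and reduces (6) to $\psi_1'''(t_1)$. The NCO noise $N_1$ would then be Gaussian, a contradiction.

A front-door model with effect $c$ gives
$$\Psi(t)=\psi_2(t_2+ct_3)+\Xi\big(t_1+a(t_2+ct_3),\;t_3\big),$$
where $\psi_2$ belongs to its noise $N_2$. Differentiate in the directions $\nu$, $e_2$ and $(-a,1,0)$. This annihilates (6) and gives $(c^*-c)\psi_2'''=0$. Since $N_2$ is non-Gaussian, $c=c^*$.

**Proof of (b).** First realize $Q$ as $\kappa bE_2+N_3$, with independent terms. Put $U=E_1-E_2$. By Lemma 1, $E_1=\rho(U)+T$ with $T$ independent of $U$. Then (4) satisfies
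$$Y_1=b'E_0,\qquad Y_2=aY_1+b\rho(U)+bT,\qquad Y_3=cY_2-\kappa bU+N_3.$$
This is an IV model with effect $c$.

Next realize $Q$ as $-\kappa ab'E_3+N_3'$. Put $U'=E_0-E_3$, so that $E_0=\rho(U')+T'$. Then
$$Y_1=b'\rho(U')+b'T',\qquad Y_2=aY_1+D,\qquad Y_3=c'Y_2+\kappa ab'U'+N_3'.$$
This is a front-door model with effect $c'$. In both models, the noise terms of $Y_1$ and $Y_2$ are non-Gaussian.

For (c) we need the following converse to Lemma 1. It is a case of the classification of reversible additive noise models (Zhang and Hyvärinen, 2009), and we include a direct proof.

**Lemma 4.** *Let $S$ and $T$ be independent with positive $C^2$ densities on $\mathbb R$, and let $T$ be non-Gaussian. For a $C^2$ function $g$, put $X=T+g(S)$ and $Z=S-X$. If $X$ and $Z$ are independent, then, up to additive constants, $X=bE$ and $Z=-bE'$, where $b\ne0$ and $E,E'$ are of log-gamma type.*

*Proof.* The density of $(X,Z)$ is $p_S(x+z)\,p_T(x-g(x+z))$. It is positive and $C^2$, and it factorizes by independence. Hence the log-densities $\xi$ of $X$ and $\zeta$ of $Z$ are $C^2$. With $\omega=\log p_T$,
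$$\xi(x)+\zeta(s-x)=\log p_S(s)+\omega(x-g(s)).$$
Applying $\partial_x^2$ and $\partial_x\partial_s$ gives
$$\xi''(x)+\zeta''(s-x)=\omega''(x-g(s)),\qquad\zeta''(s-x)=g'(s)\,\omega''(x-g(s)).$$

A log-density on $\mathbb R$ is not affine, so neither $\xi''$ nor $\zeta''$ vanishes identically. The second equation therefore shows that $g'$ has no zeros. With $h=1/g'-1$, the two equations give
$$\xi''(x)=h(x+z)\,\zeta''(z)\qquad\text{for all }x,z.$$
Fixing an $x$ with $\xi''(x)\ne0$ shows that $h$ and $\zeta''$ have no zeros. Hence $\xi''$ has none either. Taking logarithms of absolute values gives Pexider's equation for continuous functions, so
$$\xi''(x)=k_1e^{\theta x},\qquad\zeta''(z)=k_2e^{-\theta z}$$
for some constants $k_1,k_2,\theta$.

If $\theta=0$, then $X$ is Gaussian, and so is its summand $T$ by Fact 2. Thus $\theta\neq0$. Integrating twice, and using that $e^\xi$ and $e^\zeta$ are integrable, shows that $e^{\theta X}$ and $e^{-\theta Z}$ are positive multiples of gamma variables. Take $b=-1/\theta$. ∎

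**Proof of (c).** Mark the quantities of the front-door model by primes, and put $\kappa=c-c'$. Both $Y_2-aY_1$ and $Y_2-a'Y_1$ are independent of the nonconstant variable $Y_1$. No probability law is invariant under a nonzero shift, so $a'=a\ne0$. Define
$$D=Y_2-aY_1,\qquad Q=Y_3-cY_2+\kappa D=Y_3-c'Y_2-\kappa aY_1.$$
In the IV model, $Y_1$ is independent of $(D,Q)$. In the front-door model, $D$ is independent of $(Y_1,Q)$. Hence $Y_1$, $D$ and $Q$ are mutually independent, and $Y$ has the form (4). It remains to determine their laws.

In the IV model, $D=g_2(U)+N_2$ and $Q=Q_0+N_3$, where $Q_0=\kappa D+\lambda U$. The noise $N_3$ is independent of $(D,Q_0)$. Independence of $D$ and $Q$ therefore gives
$$\varphi_{(D,Q_0)}(s,t)\,\varphi_{N_3}(t)=\varphi_D(s)\,\varphi_{Q_0}(t)\,\varphi_{N_3}(t).$$
Cancelling on a dense set shows that $D$ and $Q_0$ are independent. Apply Lemma 4 with
$$S=-\lambda U/\kappa,\qquad T=N_2,\qquad X=D,\qquad Z=-Q_0/\kappa.$$
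Up to constants, $D=bE_1$ and $Q_0=\kappa bE_2$. Thus $\kappa bE_2$ is a summand of $Q$.

In the front-door model, $Y_1=g_1'(U')+N_1'$ and $Q=Q_0'+N_3'$, where $Q_0'=\lambda'U'-\kappa aY_1$. The same cancellation shows that $Y_1$ and $Q_0'$ are independent. Apply Lemma 4 with
$$S=\lambda'U'/(\kappa a),\qquad T=N_1',\qquad X=Y_1,\qquad Z=Q_0'/(\kappa a).$$
Up to constants, $Y_1=b'E_0$ and $Q_0'=-\kappa ab'E_3$. Thus $-\kappa ab'E_3$ is also a summand of $Q$. These are the conditions in (b). ∎
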